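# The worst case of the coverage oracle in kernel online learning: a Turán theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coverage oracle of DualSVRG (Le, Nguyen and Phung 2022) stores an instance exactly if it is farther than $\theta$ from all exactly stored instances, and otherwise moves it to a random feature space. We study its worst case on random streams whose domain has $\theta$-packing number at most $N$. For data in random order, the model size can be coupled to stay, at all times, below its value on $N$ balanced, separated clusters. This contains the graph bounds of Turán and Zykov, and it fails if the online rule is replaced by the largest separated subset. For i.i.d. data, instance $t+1$ is stored exactly with probability at most $(1-1/N)^t$ when $t\le N$, and at most $\frac{N-1}{t}(1-1/t)^{t-1}$ when $t\ge N$. Euclidean examples attain these values whenever $t\le N$ or $N$ divides $t$. Asymptotically this gains a factor $e$ over the generic bound, and for large $N$ the gain holds with high probability. Finally, an example with a linear loss shows that no fixed threshold or budget improves the long-run $D^{-1/2}$ order of the error caused by $D$ random features.

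**Keywords** Kernel online learning · Coverage oracle · Random greedy algorithm · Missing mass · Turán's theorem

## 1 Introduction

A kernel model trained online may gain a term with every instance, so a practical learner needs a rule for deciding which instances to store. A common choice is to store an instance only if it is far from everything stored so far. This rule is the leader algorithm in clustering (Hartigan 1975). It also underlies the coherence and quantization criteria in kernel filtering (Richard et al. 2009; Chen et al. 2012) and recent landmark methods (arXiv:2612.22417). The usual analysis observes that the stored points are separated, which bounds their final number.

Le et al. (2022) use this rule as the *coverage oracle* of DualSVRG. Rejected instances are represented by random Fourier features (Rahimi and Recht 2007), following the dual space approach of Le et al. (2016). The authors bound the model size by a covering number. They also bound the gap between the exact and dual decision functions in terms of the probabilities that instances are moved. They leave open how to bound these probabilities, and how the threshold $\theta$ and the budget $B$ affect the gap.

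Two existing tools come close. A counting argument shows that instance $t+1$ is stored with probability at most $(N-1)/t$, where $N$ is the packing number. The missing mass bounds of Berend and Kontorovich (2012) have the better constant $1/e$, but they concern the region missed by *all* previous instances. The oracle remembers only some of these instances and can leave a larger region uncovered.

We treat the oracle as a random greedy search for a clique and obtain the following results.

- **Model size.** For data in random order, balanced separated clusters dominate the whole growth curve. For i.i.d. data, the coupon collector with $N$ coupons does so (Theorem 1). To our knowledge, this extension of the Turán and Zykov bounds is new.
- **Storage probability.** For i.i.d. data, we bound the binomial moments of the number of exact instances in the snapshot memory (Theorem 2). This gives the exact worst-case storage probability when $t\le N$ or $N\mid t$. We also prove a high-probability bound with optimal leading term $N/(et)$ (Theorem 3).
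- **Limits for DualSVRG.** With fixed parameters and i.i.d. data, exact storage changes the gap for the computed coefficients by $O(1/t)$ in expectation. On an example with a linear loss, the root mean square gap stays at least of order $D^{-1/2}$ for every $\theta$ and $B$ (Theorem 4).

## 2 Related background

### 2.1 DualSVRG and its transformer oracles

Let $K$ be a continuous shift-invariant positive semi-definite kernel with feature map $\Phi$ and $K(x,x)=1$. Its random approximation is

$$\tilde K(x,x')=\frac2D\sum_{l=1}^{D/2}\cos\big(\omega_l^\top(x-x')\big),$$

where the $\omega_l$ are i.i.d. from the spectral distribution and independent of the data.

An oracle sets $Z_t=0$ to keep $x_t$ in the original feature space and $Z_t=1$ to move it. For a model $\mathbf w_t=\sum_i\alpha_i\Phi(x_i)$, the exact decision function is $f_t=\sum_i\alpha_iK(x_i,\cdot)$. The dual function $f_t^d$ uses $\tilde K$ in the terms with $Z_i=1$.

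Let $\ell$ be a convex, smooth, $L$-Lipschitz loss. With regularization $\lambda$, step size $\eta$ and $\gamma=1/(1+\eta\lambda)$, the update is $\mathbf w_t=\gamma(\mathbf w_{t-1}-\eta v_t)$. The direction $v_t$ is a difference of two loss gradients at instance $t$, plus an average of loss gradients over the last $\min\{m,t\}$ instances. These instances form the *snapshot memory*. Each gradient at instance $i$ is $\Phi(x_i)$ times a scalar in $[-L,L]$. Every $n$ rounds, the model is replaced by the average of the last $n$ iterates.

The *budget oracle* keeps the first $B$ instances. The *coverage oracle* starts from $\mathcal C_0=\emptyset$. It keeps $x_t$, and adds it to the core set, exactly when $\|x_t-x\|>\theta$ for every $x\in\mathcal C_{t-1}$. This is Algorithm 4 of Le et al. (2022), whose accompanying prose interchanges the two cases.

### 2.2 Missing mass and compression bounds

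Under i.i.d. sampling, the coverage oracle's probabilities $\mathbb P(Z_t=0)$ are nonincreasing, start at one, and sum to at most $N$. Hence

$$\mathbb P(Z_{t+1}=0)\le (N-1)/t. \tag{1}$$

Bounds of this order are standard for scenario optimization and stable compression (Campi and Garatti 2008; Hanneke and Kontorovich 2021).

Monotonicity and bounded size alone cannot give a better constant. Consider the rule that keeps the first $N$ instances falling in a region of mass $(1-\varepsilon)N/t$, where $t\ge N$. It keeps instance $t+1$ with probability $(1-\varepsilon-o(1))N/t$ as $N\to\infty$. Our improvement uses the fact that coverage is decided by pairs of points.

For a distribution on $N$ atoms, Berend and Kontorovich (2012) bound the expected unseen mass by $e^{-t/N}$ for $t\le N$ and by $N/(et)$ for $t>N$. Their metric extension uses a covering number and balls around the entire sample.

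### 2.3 Turán-type theorems

A partition is *balanced* if its part sizes differ by at most one, with empty parts allowed. The Turán graph $\mathrm{Tur}(T,N)$ is the balanced complete $N$-partite graph on $T$ vertices. Among $T$-vertex graphs with no clique of size $N+1$, it has the most edges (Turán 1941) and the most cliques of each size (Zykov 1949).

Erdős (1962) conjectured, in complementary form, that it also has the fewest independent sets of each size. This is false (Nikiforov 2001; Das et al. 2013). Extremal questions about the final output of the random greedy algorithm have been studied for trees (Krivelevich et al. 2024).

We use the degree majorization argument of Erdős (1970). The limiting form of the resulting Lemma 1 is a degree-power inequality of Bollobás and Nikiforov (2004). Our contribution is to turn this inequality into comparisons for the whole greedy process.

## 3 Worst-case analysis of the coverage oracle

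### 3.1 Problem setting

Let $\mathcal X$ be a compact subset of a Euclidean space.

**Definition 1** Two points are *far* if their distance exceeds $\theta$. The *far graph* of a data set joins the far pairs. The *packing number* of $\mathcal X$ is the largest number of pairwise far points in it.

Throughout, $N\ge2$ is an upper bound on the packing number. The covering number at radius $\theta/2$, used by Le et al. (2022), is one such bound. In graph terms, the oracle scans the vertices and keeps each one that is adjacent to all vertices already kept. We write $\mathcal C_t$ for the result after $t$ steps on any graph.

**Definition 2** For instances drawn i.i.d. from a distribution $\mu$ on $\mathcal X$, the *uncovered mass* is

$$U_t=\mu\{x: x\text{ is far from every point of }\mathcal C_t\}.$$

Thus $\mathbb P(Z_{t+1}=0)=\mathbb EU_t$. All proofs are in the appendix, and they follow three steps.

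- A degree inequality limits how much of the uncovered region survives an insertion.
- Every monotone statistic of the balanced process is concave in the quantity that this inequality controls. This gives Theorem 1.
- The other statistics are replaced by their monotone envelopes. These yield supermartingales and give Theorems 2 and 3.

The proofs of Theorems 1–3 use only that being far is a measurable, symmetric, irreflexive relation with no clique of size $N+1$. They therefore apply to other pairwise rules, such as the coherence criterion.

### 3.2 Growth of the model size

**Theorem 1**

(1) *Scan a graph with $T$ vertices and no clique of size $N+1$ in uniformly random order. Let $S_t$ be the number of parts of $\mathrm{Tur}(T,N)$ met by the first $t$ vertices in a uniformly random order. There is a coupling under which*

$$|\mathcal C_t|\le S_t\qquad\text{for all }t\le T.$$

(2) *An i.i.d. stream can be coupled with independent uniform draws from $\{1,\dots,N\}$ so that, for all $t$, the size $|\mathcal C_t|$ is at most the number of distinct values among the first $t$ draws. In particular, $\mathbb E|\mathcal C_t|\le N\big(1-(1-1/N)^t\big)$.*

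Both comparisons are attained by spreading the data evenly over $N$ pairwise far locations. In part (1), $\mathbb P(|\mathcal C_j|=j)$ is the number of $j$-cliques divided by $\binom Tj$. The bounds of Turán and Zykov are therefore special cases.

### 3.3 Probability of staying in the original space

For $t>m$, let $A_t=\sum_{i=t-m+1}^t(1-Z_i)$ be the number of exact instances in the snapshot memory. For $0\le p\le1/j$, define

$$Q_{j,m}(p)=\sum_{i=0}^j(-1)^i\binom ji(1-ip)^m .$$

This is the probability that $j$ specified coupons, each of probability $p$, all appear in $m$ draws. We set $Q_{0,m}=1$.

**Theorem 2** *For an i.i.d. stream, $t>m$ and $1\le j\le\min\{m,N-1\}$,*

$$\mathbb E\binom{A_t}{j}\le\binom{N-1}{j}\max_{0\le p\le1/N}(1-jp)^{t-m-1}Q_{j,m}(p). \tag{2}$$

Taking $m=j=1$ and noting that $p(1-p)^{t-1}$ is largest at $p=1/t$ gives the following.

**Corollary 1** *For an i.i.d. stream and $t\ge1$, we have $\mathbb P(Z_{t+1}=1)\ge1-h_N(t)$, where*

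$$h_N(t)=\begin{cases}(1-1/N)^t,&t\le N,\\[3pt] \dfrac{N-1}{t}\,(1-1/t)^{t-1},&t\ge N.\end{cases}$$

The function $h_N$ is nonincreasing, and $h_N(t)\sim(N-1)/(et)$ as $t\to\infty$. Section 4.1 gives equality when $t\le N$ or $N\mid t$. The constant $1/e$ also governs individual runs.

**Theorem 3** *For an i.i.d. stream and integers $t,j\ge1$,*

$$\big(\mathbb EU_t^j\big)^{1/j}\le\frac{N+4j}{et}.$$

*Consequently, for $0<\delta<1$ and $\Lambda=\ln(1/\delta)$, with probability at least $1-\delta$,*

$$U_t\le\frac{N+6\sqrt{N\Lambda}+12\Lambda+4}{et}.$$

### 3.4 Influence of the threshold and the budget on the gap

Fix a test point $x$ and let $\alpha_i$ be the coefficients of DualSVRG at time $t$. Put

$$G_t=f_t(x)-f_t^d(x)=\sum_i\alpha_iZ_i\,(K-\tilde K)(x_i,x).$$

Let $G_t^{\rm all}$ be the same sum with every $Z_i$ replaced by one. It is the gap obtained by storing these coefficients entirely in the random feature space.

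**Theorem 4** *Let the stream be i.i.d. and fix $\lambda,\eta,m,n,D$.*

(1) *With the coverage oracle, for every integer $0\le\Delta<t-m$,*

$$\mathbb E\big|G_t-G_t^{\rm all}\big|\le\frac{3L}{\lambda}\sqrt{\frac2D}\,\Big(h_N(t-m-\Delta)+\gamma^{\Delta/n-2}\Big).$$

*With the budget oracle, the same bound holds without the term $h_N$ when $t-m-\Delta\ge B$.*

(2) *Let $\ell(z)=-Lz$ and let all labels equal $1$. For either oracle and every fixed $\theta>0$ or $B$,*

$$\liminf_{t\to\infty}\mathbb EG_t^2\ge\frac{2L^2}{\lambda^2D}\operatorname{Var}_\omega\Big(\int\cos\big(\omega^\top(x'-x)\big)\,d\mu(x')\Big).$$

*For a Gaussian kernel, the variance is positive unless $\mu$ is the point mass at $x$.*

The lower bound contains neither $\theta$ nor $B$. No fixed choice of them can therefore improve the $D^{-1/2}$ order in Theorem 1 of Le et al. (2022).

## 4 Extremal examples

### 4.1 Attaining the storage probability

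Take unit vectors $q_1,\dots,q_N$ with pairwise inner products $-1/(N-1)$, and an integer $c\ge1$. With $e_a,e_b$ denoting standard basis vectors, let $\mathcal X$ consist of the points

$$x_{a,b}=\frac\theta2\,\big(e_a,\ q_a\otimes e_b\big),\qquad 1\le a\le N,\quad1\le b\le c,$$

and let $\mu$ be uniform on them. For distinct points,

$$\|x_{a,b}-x_{a',b'}\|^2=\begin{cases}\theta^2/2,&a=a',\\ \theta^2,&a\ne a',\ b\ne b',\\ \theta^2+\theta^2/(2N-2),&a\ne a',\ b=b'.\end{cases}$$

The far graph is thus a disjoint union of $c$ cliques of size $N$. Points with the same index $a$ lie in a closed ball of radius $\theta/2$. Both the packing number and the covering number equal $N$.

The first instance leaves exactly $N-1$ points uncovered. They are pairwise far and each has mass $p=1/(Nc)$, so each is kept at its first appearance. Hence

$$\mathbb E\binom{A_t}j=\binom{N-1}j(1-jp)^{t-m-1}Q_{j,m}(p),\qquad \mathbb EU_t=(N-1)p(1-p)^{t-1}.$$

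This gives three sharpness statements.

- Corollary 1 is attained with $c=1$ if $t\le N$, and with $c=t/N$ if $N\mid t$.
- For fixed $N,m,j$ and $c=\lceil t/N\rceil$, both sides of (2) are asymptotic to $\binom{N-1}j\frac{m!}{(m-j)!}(et)^{-j}$. This follows from formula (5) in the appendix.
- For $t=Nc$, the variable $tU_t$ is a sum of $N-1$ negatively correlated indicators, each of mean at least $1/e$. Chebyshev's inequality gives $tU_t\ge(N-1)/e-\sqrt N$ with probability at least $3/4$. The leading term of Theorem 3 is therefore optimal.

Separated atoms, which are extremal in Theorem 1, need not be extremal here. For $N=2$ and $t=4$, two far atoms give at most $\max_p\{p(1-p)^4+(1-p)p^4\}=1/12$, whereas $h_2(4)=27/256$.

### 4.2 Failure of the offline analogue

Take a regular pentagon, with $\theta$ strictly between the lengths of a side and a diagonal. Its far graph is a five-cycle, so $N=2$. Every three vertices contain a far pair, while three random vertices of $\mathrm{Tur}(5,2)$ contain an edge with probability only $9/10$.

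Theorem 1 therefore fails for the largest separated subset of the first $t$ instances. This is the phenomenon behind the failure of Erdős's conjecture. The oracle finds a far pair within three steps with probability $5/6$, in agreement with the theorem.

## 5 Conclusion, limitation, and future work

Under a packing constraint, the coverage oracle grows fastest on balanced separated clusters. On i.i.d. data, its worst-case storage probability is asymptotic to $(N-1)/(et)$. Because DualSVRG discounts old coefficients geometrically, the share of its model that is stored exactly vanishes.

The results require i.i.d. data or, for Theorem 1(1), random order. The dimension of the examples in Section 4.1 grows with $t$, and we have not determined the exact worst case when $t>N$ is not a multiple of $N$. Theorem 4(1) compares two representations of the same coefficients, and does not compare separate training runs. It would be useful to know the exact values in fixed dimension, and to treat oracles that can evict stored instances.

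## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $\psi_k(T)$ be the largest product of $k$ nonnegative integers with sum $T$. It is nondecreasing in $T$ and is attained by balanced integers.

**Lemma 1** *If $k\ge2$ and a graph on $T$ vertices has no clique of size $k+1$, then*

$$\sum_v\psi_{k-1}(\deg v)\le k\,\psi_k(T),$$

*with equality for $\mathrm{Tur}(T,k)$.*

*Proof* Let $V_1$ be the vertex set. While $V_i\neq\emptyset$, choose a vertex $v_i$ of maximum degree in the graph induced on $V_i$. Let $V_{i+1}$ be its neighborhood in $V_i$, and put $P_i=V_i\setminus V_{i+1}$. The $v_i$ form a clique, so the $P_i$ partition the vertices into at most $k$ sets.

Every vertex of $P_i$ has degree at most $(T-|V_i|)+|V_{i+1}|=T-|P_i|$. Thus $P_i$ contributes at most $|P_i|\,\psi_{k-1}(T-|P_i|)\le\psi_k(T)$. In the Turán graph, each of the $k$ parts contributes exactly $\psi_k(T)$. ∎

Fix $r\ge1$ and a coordinatewise nondecreasing function $F$ of integer sequences of length $T$. Place $T-1$ elements in uniformly random order in positions $2,\dots,T$. For $0\le d\le T-1$, designate $r$ disjoint blocks of elements with balanced sizes summing to $d$, and define

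$$\varphi(d)=\mathbb E\,F\Big(\big(1+\#\{\text{blocks met by position }t\}\big)_{t\le T}\Big).$$

Enlarging a block shows that $\varphi$ is nondecreasing.

**Lemma 2** *For $r-1\le d\le T-2$, the ratio*

$$\sigma(d)=\frac{\varphi(d+1)-\varphi(d)}{\psi_r(d+1)-\psi_r(d)}$$

*is nonnegative and nonincreasing in $d$.*

*Proof* Passing from $d$ to $d+1$ adds an unused element $z$ to a smallest block. Let that block have size $b_0$. The other blocks have sizes $b_1,\dots,b_{r-1}\ge1$, and the denominator is $b_1\cdots b_{r-1}$.

Let $\tau_l$ be the first position of block $l$, with $\tau_l=\infty$ for an empty block. The value of $F$ can be written as $f(\tau_0,\dots,\tau_{r-1})$, where $f$ is symmetric and nonincreasing in each argument. If $\tau_z$ is the position of $z$, the numerator is $\mathbb EH$, where

$$H=\big(f(\tau_z,\tau_1,\dots,\tau_{r-1})-f(\tau_0,\tau_1,\dots,\tau_{r-1})\big)_+ .$$

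When $d$ increases by one, exactly one of $b_0,\dots,b_{r-1}$ increases by one, up to reordering $b_1,\dots,b_{r-1}$. Realize this by adding another unused element $z'$ to the corresponding block, and let $H'$ be the new value of $H$.

If $b_0$ increases, then $\tau_0$ can only decrease. So $H'\le H$, and the denominator is unchanged.

Suppose that $b_l$ increases for some $l\ge1$. Condition on the set of positions of the enlarged block and on the positions of all elements outside it. This determines $H'$. With conditional probability $b_l/(b_l+1)$, the element $z'$ is not first in its block, and then $H=H'$. Since $H\ge0$, we get $\mathbb EH'\le\frac{b_l+1}{b_l}\mathbb EH$. The denominator grows by exactly this factor. ∎

We use Strassen's theorem (1965): if random elements $X,Y$ of a finite partially ordered set satisfy $\mathbb EF(X)\le\mathbb EF(Y)$ for all nondecreasing $F$, they can be coupled so that $X\le Y$.

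*Proof of part (1).* It suffices to show, for every nondecreasing $F$, that

$$\mathbb EF\big((|\mathcal C_t|)_{t\le T}\big)\le\mathbb EF\big((S_t)_{t\le T}\big). \tag{3}$$

We use induction on $N$, starting from $N=1$, where both sequences equal one. If $T\le N$, then $S_t=t$ and (3) is immediate. So let $T>N\ge2$ and $r=N-1$.

Condition on the first vertex $v$ and on the set of positions of its neighbors. All later non-neighbors are rejected. The neighbors arrive in uniformly random order and contain no clique of size $N$. By induction, replacing their induced graph with $\mathrm{Tur}(\deg v,r)$ can only increase the conditional expectation of $F$. Averaging gives

$$\mathbb EF\big((|\mathcal C_t|)_{t\le T}\big)\le\frac1T\sum_v\varphi(\deg v).$$

Equality holds for $\mathrm{Tur}(T,N)$, whose neighborhoods are Turán graphs.

Put $d_0=T-\lfloor T/N\rfloor-1$, so that $r-1\le d_0\le T-2$. For every $0\le d\le T-1$,

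$$\varphi(d)\le\varphi(d_0)+\sigma(d_0)\big(\psi_r(d)-\psi_r(d_0)\big). \tag{4}$$

For $d\ge r-1$, this follows by summing increments and applying Lemma 2. For smaller $d$, use $\varphi(d)\le\varphi(r-1)$ and $\psi_r(d)=\psi_r(r-1)=0$.

Equality holds in (4) at $d_0$ and $d_0+1$, and every degree of $\mathrm{Tur}(T,N)$ is one of these two values. By Lemma 1 and $\sigma(d_0)\ge0$, the vertex average of the right side of (4) is largest for $\mathrm{Tur}(T,N)$. This proves (3). ∎

*Proof of part (2).* Fix a horizon $t$ and draw $T\ge t$ instances. Their far graph has no clique of size $N+1$, and a random permutation leaves their joint law unchanged. Hence (3) applies to functions of the first $t$ coordinates.

As $T\to\infty$, the parts containing the first $t$ vertices of $\mathrm{Tur}(T,N)$ converge in law to independent uniform draws. Strassen's theorem now gives a coupling up to time $t$, which we extend to a coupling of the two infinite sequences. The sequences lie in the compact space $\{1,\dots,N\}^{\mathbb N}$. A subsequential weak limit of these couplings satisfies the inequality at all times. ∎

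### A.2 A supermartingale

Call a continuous function $g:[0,b]\to[0,\infty)$ *admissible of order $j$* if $g(0)=0$, the ratio $g(p)/p^j$ is nonincreasing, and $s\mapsto\ln g(e^s)$ is concave. The value $-\infty$ is allowed. Write $\bar g(p)=\max_{p'\le p}g(p')$.

**Lemma 3** *Let $1\le j\le k-1$. Suppose that $R$ has mass $u>0$ and contains no $k+1$ pairwise far points. Draw $x$ from $\mu(\cdot\mid R)$, and let $u'$ be the mass of the points of $R$ far from $x$. If $g$ is admissible of order $j$ on an interval containing $[0,1/(k-1)]$, then*

$$\mathbb E\,\bar g\Big(\frac{u'}{k-1}\Big)\le\bar g\Big(\frac uk\Big).$$

*Proof* Apply Lemma 1 to the far graph of $T$ independent draws from $\mu(\cdot\mid R)$. Take expectations, divide by $T^k$, and let $T\to\infty$. The law of large numbers and bounded convergence give

$$\mathbb E\,\xi^{k-1}\le1,\qquad\text{where }\xi=\frac{u'/(k-1)}{u/k}.$$

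We may assume $g\not\equiv0$. The function $\ln\bar g(e^s)$ agrees with $\ln g(e^s)$ up to a maximizer and is constant afterwards. It is thus finite and concave, with slopes in $[0,j]$. A supporting line at $s=\ln(u/k)$ gives $\bar g(\xi u/k)\le\bar g(u/k)\,\xi^\beta$ for some $\beta\in[0,j]$. Since $\beta\le k-1$, Jensen's inequality gives $\mathbb E\xi^\beta\le1$. ∎

**Lemma 4** *Let $1\le i\le j$, and let $g$ be admissible of order $j$ on $[0,1/i]$. Suppose that $N'=N+j$, or that $i=j$ and $N'=N$. Put $k_s=N'-|\mathcal C_s|$ and $g_l(p)=(1-ip)^lg(p)$. For an i.i.d. stream and any integer $a\ge1$, the process*

$$Y_s=\binom{k_s}{i}\,\bar g_{a-s}(U_s/k_s),\qquad0\le s\le a,$$

*is a supermartingale. Here $Y_s=0$ when $k_s<i$.*

*Proof* Each $g_l$ is admissible of order $j$, because $\ln(1-ie^s)$ is concave and decreasing in $s$. Condition on the first $s<a$ instances, and write $k=k_s$, $u=U_s$ and $l=a-s-1$. If $k<i$ or $u=0$, the process stays at zero. Otherwise put $p=u/k\le1/i$.

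The uncovered region contains no $k+1$ pairwise far points, since together with $\mathcal C_s$ they would exceed the packing number. With probability $1-u$, the core set is unchanged. With probability $u$, an uncovered point is inserted and $k$ decreases by one.

If $k-1<i$, an insertion contributes zero. If $k-1\ge i$, then also $k-1\ge j$. This is clear when $i=j$. When $N'=N+j$, it holds because $u>0$ implies $|\mathcal C_s|\le N-1$. Lemma 3 therefore bounds the conditional expectation of $Y_{s+1}$ by

$$\Big[(1-u)\binom ki+u\binom{k-1}i\Big]\bar g_l(p)=\binom ki(1-ip)\,\bar g_l(p)\le\binom ki\bar g_{l+1}(p)=Y_s .$$

The last inequality uses $1-ip\le1-ip'$ for $p'\le p$. ∎

### A.3 Proof of Theorem 2

We first check that $Q_{j,m}$ is nondecreasing and admissible of order $j$ on $[0,1/j]$. It vanishes when $m<j$. For $m\ge j$, writing the finite difference as an integral gives

$$Q_{j,m}(p)=\frac{m!}{(m-j)!}\int_{[0,p]^j}\Big(1-\sum_ly_l\Big)^{m-j}dy. \tag{5}$$

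This is nondecreasing in $p$. Rescaling to the unit cube shows that $Q_{j,m}(p)/p^j$ is nonincreasing.

Now substitute $p=e^s$ and $y_l=e^{z_l}$. The integrand becomes $e^{\sum z_l}(1-\sum e^{z_l})^{m-j}$ on the convex set where $z_l\le s\le-\ln j$ for all $l$. It is jointly log-concave in $(z,s)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $Q_{j,m}$ is admissible.

Next, start from any core set $\mathcal C$ with uncovered mass $u$, and put $k=N-|\mathcal C|$. Let $A$ count the insertions in the next $m$ rounds. We claim that, for all $j\ge0$,

$$\mathbb E\binom Aj\le\binom kjQ_{j,m}(u/k), \tag{6}$$

where the right side means one if $j=0$ and zero if $k<j$.

Use induction on $m$. The cases $m=0$, $j=0$, $u=0$ and $k<j$ are immediate. Otherwise put $p=u/k$ and condition on the first round. Apply the identity $\binom{1+A'}j=\binom{A'}j+\binom{A'}{j-1}$, the induction hypothesis, and Lemma 3 to each nonconstant term with a nonzero coefficient. This gives

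$$\begin{aligned}\mathbb E\binom Aj&\le\Big[(1-u)\binom kj+u\binom{k-1}j\Big]Q_{j,m-1}(p)+u\binom{k-1}{j-1}Q_{j-1,m-1}(p)\\&=\binom kj\Big[(1-jp)Q_{j,m-1}(p)+jp\,Q_{j-1,m-1}(p)\Big]=\binom kjQ_{j,m}(p).\end{aligned}$$

The last equality conditions on the first coupon drawn. This proves (6).

Finally, apply Lemma 4 with $i=j$, $N'=N$, $g=Q_{j,m}$ and $a=t-m$. By (6),

$$\mathbb E\binom{A_t}j\le\mathbb EY_a\le\mathbb EY_1=\binom{N-1}j\,\mathbb E\,\bar g_{a-1}\Big(\frac{U_1}{N-1}\Big)\le\binom{N-1}j\,\bar g_{a-1}\Big(\frac1N\Big).$$

The last step is Lemma 3 with $R=\mathcal X$ and $k=N$. This is (2). ∎

### A.4 Proof of Theorem 3

Put $N'=N+j$, $k_t=N'-|\mathcal C_t|$ and $p_t=U_t/k_t$. For $1\le i\le j$, Lemma 4 with $g(p)=p^j$ and $a=t$ gives

$$\mathbb E\Big[i!\binom{k_t}ip_t^j\Big]\le N'^{\,i}\max_{p\ge0}p^je^{-ipt}=N'^{\,i}\Big(\frac j{eit}\Big)^j .$$

Let $s_{j,i}$ be the number of partitions of $j$ elements into $i$ nonempty blocks. Then $k^j=\sum_is_{j,i}\,i!\binom ki$. Choosing one representative per block and assigning the remaining elements shows that $s_{j,i}\le\binom jii^{j-i}$. Since $U_t^j=k_t^jp_t^j$ and $(j/i)^i\le e^{j-i}$,

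$$(et)^j\,\mathbb EU_t^j\le\sum_{i=1}^j\binom jiN'^{\,i}j^{j-i}\Big(\frac ji\Big)^i\le(N'+ej)^j\le(N+4j)^j .$$

By Markov's inequality, $etU_t\le(N+4j)e^{\Lambda/j}$ with probability at least $1-\delta$. Choose $j=\lceil\max\{\Lambda,\sqrt{N\Lambda}\}\rceil$, so that $e^{\Lambda/j}\le1+2\Lambda/j$. The bound is then at most

$$N+4j+2N\Lambda/j+8\Lambda\le N+6\sqrt{N\Lambda}+12\Lambda+4. \qquad∎$$

### A.5 Proof of Theorem 4

Unrolling the updates gives $\mathbf w_t=-\sum_{s\le t}b_{t,s}v_s$ with deterministic $b_{t,s}\ge0$. Since $\gamma(1/\lambda+\eta)=1/\lambda$, each update multiplies the deficit $1/\lambda-\sum_sb_{t,s}$ by $\gamma$.

A complete period, including its averaging step, multiplies the deficit and all weights from earlier periods by $\frac1n\sum_{l=1}^n\gamma^l\le\gamma$. The last $\Delta$ rounds contain at least $\Delta/n-2$ complete periods. Hence

$$\sum_sb_{t,s}\le\frac1\lambda,\qquad\lim_{t\to\infty}\sum_sb_{t,s}=\frac1\lambda,\qquad\sum_{s\le t-\Delta}b_{t,s}\le\frac{\gamma^{\Delta/n-2}}\lambda. \tag{7}$$

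The coefficient of $\Phi(x_i)$ in $v_s$ vanishes unless $s-m<i\le s$. In that range, its absolute value is at most $2L\,\mathbb I_{i=s}+L/\min\{m,s\}$. Thus $|\alpha_i|\le c_i$ for deterministic numbers $c_i$ satisfying

$$\sum_ic_i\le\frac{3L}\lambda,\qquad\sum_{i\le t-m-\Delta}c_i\le\frac{3L}\lambda\gamma^{\Delta/n-2}.$$

The instances and the variables $Z_i$ are independent of the frequencies. Also $\mathbb E_\omega|K-\tilde K|\le\sqrt{2/D}$ at every fixed pair of points. Therefore

$$\mathbb E|G_t-G_t^{\rm all}|\le\sqrt{2/D}\,\sum_ic_i\,\mathbb P(Z_i=0).$$

For $i>t-m-\Delta$, Corollary 1 bounds this probability by $h_N(t-m-\Delta)$. For the budget oracle, it is zero when $i>B$. This proves part (1).

In part (2), the two gradients at instance $s$ cancel, so $v_s$ is $-L$ times the memory average of the $\Phi(x_i)$. The $\alpha_i$ are then deterministic and nonnegative, and $\sum_i\alpha_i\to L/\lambda$ by (7). Jensen's inequality, conditional on the frequencies, gives

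$$\mathbb E(G_t^{\rm all})^2\ge\Big(\sum_i\alpha_i\Big)^2\,\frac2D\operatorname{Var}_\omega\Big(\int\cos\big(\omega^\top(x'-x)\big)\,d\mu(x')\Big).$$

Both $G_t$ and $G_t^{\rm all}$ are uniformly bounded. Their difference tends to zero in mean by part (1) with $\Delta=\lceil\sqrt t\rceil$. This proves the lower bound.

For a Gaussian kernel, $\omega$ has a positive density. The integral is continuous in $\omega$ and equals one at zero. It has zero variance only if it equals one everywhere, which forces $\mu$ to be the point mass at $x$. ∎

**Remark** The same loss shows that the step size cannot remove the error floor of DualSVRG. Let the labels be uniform signs independent of the inputs. The population objective is then $\mathcal J(\mathbf w)=\lambda\|\mathbf w\|^2/2$, and $\mathbb E\mathcal J(\mathbf w_t)=\frac\lambda2\sum_i\alpha_i^2$ with the deterministic $\alpha_i$ above. For $\Delta\ge2n$, (7) and the Cauchy–Schwarz inequality give

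$$\liminf_{t\to\infty}\mathbb E\mathcal J(\mathbf w_t)\ge\frac{L^2\big(1-\gamma^{\Delta/n-2}\big)^2}{2\lambda(m+\Delta)}.$$

With $\Delta=\lceil\sqrt m\rceil$ and $m\to\infty$, this is $(1-o(1))L^2/(2\lambda m)$ for every fixed $\eta$ and $n$, the familiar error of estimating a mean. The floor of order $\eta/m$ in Theorem 2 of Le et al. (2022) therefore cannot hold as printed for small $\eta$ and large $n$. None of our proofs uses that theorem.
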